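# On Interleaving Literal Quantifiers on Tractable Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Darwiche and Marquis showed that literals can be quantified from an SDD in linear time when all quantifiers are existential or all are universal. We extend this theorem to prefixes that interleave the two types, without bounding the number of alternations or the width of the circuit. We associate a combinatorial degree $\mu$ with every hereditary class of pairs formed by a vtree and a typed quantifier order. If $\mu$ is finite, the quantifiers can be eliminated in time $O(s^{2^\mu})$ on inputs of size $s$, yielding an NNF circuit that is monotone in the quantified variables. For $\mu\ge1$ this exponent is optimal: unconditionally for the size of such circuits, and under the Strong Exponential Time Hypothesis for the running time. If $\mu$ is infinite, such circuits can require size $2^{s^{\Omega(1)}}$. We also extend the linear-time theorem for Decision-DNNF to prefixes whose disagreement with the order of decisions is bounded.

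## 1. Introduction

Quantifying a literal makes a Boolean formula independent of one state of a variable, either by weakening the formula or by strengthening it. The existential form was introduced by Lang, Liberatore and Marquis (2003). The universal form is due to Darwiche and Marquis (2021), who showed that it selects models and used it to explain the decisions of classifiers. Their main computational result is that any set of literals can be quantified from an SDD or a Decision-DNNF circuit in linear time, provided all quantifiers have the same type. They point out that their procedures cannot mix the two types, and that no polynomial-time procedure handles every mix unless P = NP.

Mixed prefixes arise as soon as we ask which applicants can act so as to obtain a decision that survives adverse changes. The closest results on them concern variable quantifiers. Coste-Marquis, Le Berre, Letombe and Marquis (2006) showed that quantified OBDDs can be evaluated in polynomial time when the variable order is compatible with the prefix. Fargier and Marquis (2006) extended this to partially ordered decision graphs. Capelli and Mengel (2019) removed the need for compatibility on structured circuits of bounded width, at the cost of one exponential in the width per quantifier block. It is also classical that quantifying a total of $m$ variables from an OBDD of size $s$ takes time $O(s^{2^m})$ (see Knuth, 2009).

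We determine how far a prefix can disagree with the vtree of an SDD, and what each kind of disagreement costs. The answer depends on a single obstruction, which we call a *fan*. Excluding large fans of order $m+1$ gives an algorithm with running time $O(s^{2^m})$, however many variables are quantified and however often the types alternate. The case $m=0$ contains both the SDD theorem of Darwiche and Marquis and the case of compatible OBDDs. Conversely, large fans of order $m$ force the exponent $2^m$. This holds unconditionally for outputs that are monotone in the quantified variables, and under the Strong Exponential Time Hypothesis for running time. To our knowledge, the resulting classification is new even for OBDDs and variable quantifiers.

Several of our tools come from earlier work. We replace variables by small Skolem tables, in the spirit of the partial strategies used on CNFs by Eiben, Ganian and Ordyniak (2020) and by Ganian and Gründel (2026). We use a pruned version of the product of structured circuits (Pipatsrisawat & Darwiche, 2008). Our lower bounds divide a witness among several automata, as in work on automata intersection (Karakostas, Lipton & Viglas, 2000; Wehar, 2016).

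Section 2 fixes notation, and Section 3 gives a game semantics for mixed prefixes. Section 4 introduces fans and presents the elimination procedure. Section 5 gives the matching lower bounds, and Section 6 concludes. All proofs are in Appendixes A and B.

## 2. Boolean Logic Preliminaries

We write $v$ for a variable and for its positive literal, and we identify the two values of a variable with its two literals. A *world* $\omega$ gives a value to every variable. The world $\omega[\ell]$ satisfies the literal $\ell$ and agrees with $\omega$ on all other variables. The literal quantifiers are characterized by

$$
\begin{aligned}
\omega\models\exists\ell\cdot\varphi &\iff \omega\models\varphi\ \text{ or }\ \omega[\ell]\models\varphi,\\
\omega\models\forall\ell\cdot\varphi &\iff \omega\models\varphi\ \text{ and }\ \omega[\ell]\models\varphi .
\end{aligned}\tag{1}
$$

A *prefix* $\Pi$ is any finite sequence of literal quantifiers. A variable quantifier abbreviates two consecutive quantifiers of the same type, on $v$ and $\bar v$. A variable is *bound* if it occurs in $\Pi$ and *free* otherwise. An NNF circuit is *$\Pi$-monotone* if no bound variable occurs in it with both signs. The size of a circuit counts its nodes and edges.

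A *vtree* is an ordered full binary tree whose leaves are the variables. An *SDD* for a vtree (Darwiche, 2011) is built from constants, literals and decomposition nodes. A literal is attached to the leaf of its variable. A decomposition node is attached to an internal vtree node and represents $\bigvee_j(\mathit{prime}_j\wedge \mathit{sub}_j)$. The pairs $(\mathit{prime}_j,\mathit{sub}_j)$ are its *elements*. The primes are consistent, mutually exclusive and exhaustive SDDs for the left subtree, and the subs are SDDs for the right subtree. We do not require SDDs to be compressed. All nodes of an SDD can be negated in linear total time. OBDDs correspond to vtrees in which every left child is a leaf.

A *Decision-DNNF* (Huang & Darwiche, 2007) is an NNF circuit in which conjuncts share no variables and every disjunction is a decision $(v\wedge\varphi_1)\vee(\bar v\wedge\varphi_0)$.

Throughout, $s$ is the total size of the input circuit, its vtree if it has one, and the prefix. Running times refer to a RAM with logarithmic word size. The *Strong Exponential Time Hypothesis* (SETH) says that for every $\delta>0$ there is a $q$ such that $q$-SAT on $n$ variables cannot be solved in time $O(2^{(1-\delta)n})$ (Impagliazzo & Paturi, 2001).

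## 3. Interleaved Literal Quantification

A variable may occur several times in a prefix. Its *type* is the type of its innermost quantifier. We write $x\prec y$ if the innermost quantifier of $x$ is to the left of that of $y$. The type opposite to $Q$ is denoted by $\bar Q$.

**Definition 1.** The *legal values* of a variable at a world $\omega$ are as follows. A free variable has only its value in $\omega$. For a bound variable with innermost quantifier $Q\ell$, move outward from that quantifier to the first occurrence of $Q\bar\ell$ or $\bar Q\ell$.

1. If there is none, the legal values are $\ell$ and the value in $\omega$.
2. If it is $Q\bar\ell$, both values are legal.
3. If it is $\bar Q\ell$, only $\ell$ is legal.

In the *game* on $\varphi$ at $\omega$, free variables keep their values. The bound variables receive legal values in the order $\prec$, each from the player of its type. Player $\exists$ wins if the resulting world satisfies $\varphi$.

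**Proposition 1.** *We have $\omega\models\Pi\cdot\varphi$ iff player $\exists$ has a winning strategy in the game on $\varphi$ at $\omega$.*

For universal prefixes, this is the selection semantics of Darwiche and Marquis (2021, Theorem 4). For a mixed example, take their loan classifier $\Delta=(h\vee i)\wedge(\bar d\vee g)\wedge(\bar d\vee i)$, whose features are home ownership, high income, a previous default and a guarantor. The formula $\exists h\,\forall\bar i\cdot\Delta$ selects the applicants who, by acquiring a home if needed, can obtain a positive decision that survives a loss of income. It is equivalent to $\bar d$.

Proposition 1 also clarifies the prefixes proposed at the end of that paper, in which every literal is quantified exactly once. Contrary to a remark made there, they need not produce a constant, since $\forall x\,\exists\bar x\cdot x=x$. They do so for every formula exactly when the two literals of each variable have quantifiers of the same type. The game is then that of an ordinary QBF, with the usual notion of a solution.

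The next result allows us to eliminate a variable out of turn. A *table* for $v$ with arguments $D$ is a function $g:\{0,1\}^D\to\{0,1\}$. Let $\mathrm{leg}(g)$ be the condition on $\omega$ that every value taken by $g$ is legal for $v$. If $v$ is bound with innermost quantifier $Q\ell$, this condition is $\top$, $\bot$ or $\bar\ell$.

**Proposition 2.** *If $v$ is bound, let $D$ be a set of variables that precede $v$ and have the opposite type, containing all such variables that occur in $\psi$. If $v$ is free, let $D=\emptyset$. With $g$ ranging over the tables with arguments $D$,*

$$
\begin{aligned}
\Pi\cdot\psi&\equiv\bigvee_g\big(\mathrm{leg}(g)\wedge\Pi\cdot(\psi[v:=g])\big)&&\text{if $v$ is existential or free,}\\
\Pi\cdot\psi&\equiv\bigwedge_g\big(\neg\mathrm{leg}(g)\vee\Pi\cdot(\psi[v:=g])\big)&&\text{if $v$ is universal or free.}
\end{aligned}
$$

## 4. Tractable Interleaving

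### 4.1 Layouts and Fans

The *layout* of an input consists of its vtree, its set of bound variables, their order $\prec$ and their types. Let $w_1,\dots,w_h$ be the path from the root of the vtree to its rightmost leaf. For $i<h$, let $G_i$ be the set of variables in the left subtree of $w_i$, and let $G_h$ consist of the rightmost variable. The variables of $G_i$ have *level* $i$. In an OBDD, the level of a variable is its position in the order.

**Definition 2.** An *$(m,k)$-fan*, or fan of *order* $m$, consists of a set $X$ of $k$ bound variables of one type, distinct variables $y_1,\dots,y_m$ of the opposite type, and distinct bound variables $a_1,\dots,a_m$ of any types, such that

$$x\prec y_j\preceq a_j\quad\text{and}\quad \mathrm{level}(a_j)\le\mathrm{level}(x)\qquad\text{for all $x\in X$ and all $j$.}$$

That is, the opponent has $m$ moves after $X$, and each can influence a variable that the circuit reads no later than $X$. The simplest case is $a_j=y_j$.

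**Theorem 1.** *Fix $m\ge0$ and $k\ge1$. Given an SDD $\Delta$ and a prefix $\Pi$ whose layout has no $(m+1,k)$-fan, one can compute a $\Pi$-monotone NNF circuit equivalent to $\Pi\cdot\Delta$ in time $O(s^{2^m})$.*

A prefix with only one type has no $(1,1)$-fan, so we recover the linear-time results for SDDs of Darwiche and Marquis (2021, Section 6). An OBDD whose order follows the quantifier blocks has no $(1,1)$-fan either.

The time remains linear on an OBDD if each bound variable has ranks at most $d$ apart in the two orders on the bound variables, for a fixed $d$. Indeed, a variable that precedes $a_1$ in the prefix and follows it in the OBDD is then among the $2d$ variables just before $a_1$ in the prefix. Hence there is no $(1,2d+1)$-fan.

### 4.2 The Elimination Procedure

Fix $m$ and $k$, let $r=2^m$, and assume that there is no $(m+1,k)$-fan. Hidden constants may depend on $m$ and $k$. The procedure moves down the levels and keeps track of at most $r$ nodes of $\Delta$ at a time.

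**Spine nodes.** The root of $\Delta$ is a *spine node*. So are the subs of every spine node that is a decomposition attached to some $w_i$. A spine node has level $i$ if it is attached to $w_i$ or within the left subtree of $w_i$. Constants have level $h+1$.

Suppose a spine node $u$ of level $i\le h$ is not a decomposition attached to $w_i$. Then it mentions only $G_i$, and we regard it as having the elements $(u,\top)$ and $(\neg u,\bot)$. Every spine node of level $i\le h$ now has exclusive and exhaustive primes over $G_i$, and subs of higher level. A world thus selects a path of spine nodes.

**Keys.** Identify the bound variables with $1,\dots,N$ in the order $\prec$. For $1\le i\le h+1$, let $O_i$ consist of the $2k-1$ smallest bound variables of level at least $i$. Let $p_i=\max O_i$, and let $Q_i$ be the type shared by at least $k$ of these variables. If there are fewer than $2k-1$ such variables, let $O_i$ contain them all, and put $p_i=N$ and $Q_i=\exists$. Note that $p_1\le p_2\le\dots\le p_{h+1}=N$.

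**Proposition 3.** *For every $i$ there is a $q_i\in[p_i,N]$ such that the following set has at most $m$ members:*

$$K_i=\{v\in(p_i,q_i]: v\text{ has type }\bar Q_i\}\ \cup\ \{v>q_i:\mathrm{level}(v)\le i\}.$$

We call the members of $K_i$ *keys*, and we put

$$S_i=\{v\in(p_i,q_i]: v\text{ has type }Q_i\text{ and }\mathrm{level}(v)\le i\}.$$

By construction,

$$\text{every bound variable of level at most $i$ lies in }[1,p_i]\cup S_i\cup K_i.\tag{2}$$

Let $F_i$ contain the $m$ smallest variables of each type above $p_i$, or all variables of that type above $p_i$ if there are fewer. The first of the two sets defining $K_i$ is contained in $F_i$. The *window* $W_i=O_i\cup K_i\cup F_i$ has fewer than $2k+3m$ members.

**Configurations.** A *configuration* $c$ consists of two disjoint sets $A,B$ of bound variables and a map

$$\beta\mapsto(u_\beta,\alpha_\beta)\qquad(\beta\in\{0,1\}^B),$$

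where $u_\beta$ is a spine node and $\alpha_\beta$ is an assignment to $A$. It represents the formula

$$\psi_c=\bigvee_\beta\big(\beta\wedge(u_\beta|\alpha_\beta)\big),$$

where the bar denotes conditioning. The *level* of $c$ is the least level $i$ of its nodes. Variables of level below $i$ are always dropped from $A$, which does not change $\psi_c$.

A variable is *live* if it is in $B$, or if it has level at least $i$ and is not in $A$. Only live variables occur in $\psi_c$. For a live bound variable $v$, let $D(v)$ be the set of smaller live variables of the opposite type. For free $v$, let $D(v)=\emptyset$. Tables for $v$ will have arguments $D(v)$.

We start from the root of $\Delta$ with $A=B=\emptyset$. We build a gate for $\Pi\cdot\psi_c$ from the gates of the successors of $c$, using two kinds of steps.

**Small steps.** Let $c$ have level $i$. If some live bound variable is at most $p_i$, let $v$ be the smallest one, so that $D(v)=\emptyset$. Otherwise, if $B\cap S_i$ is nonempty, let $v$ be its smallest member, so that $D(v)\subseteq K_i\cap F_i$.

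In either case, apply Proposition 2 to $v$. The successor for a table $g$ has the sets $A\cup\{v\}$ and $(B\setminus\{v\})\cup D(v)$. Its map computes $v$ by $g$, consults the old map, and appends the value of $v$ to the assignment. It represents $\psi_c[v:=g]$.

**Large steps.** If no small step applies, $c$ is *ready*. A ready configuration of level $h+1$ has $B=\emptyset$ and is a constant. At a level $i\le h$, put

$$C=B\cup\{v\in K_i: v\text{ is live}\},\qquad S=\{v\in G_i\setminus K_i: v\text{ is live}\}.$$

By (2) and readiness, every $v\in S$ is free or belongs to $S_i$, lies outside $C$, and has $D(v)\subseteq C$. Every variable of $G_i$ belongs to exactly one of $A$, $C$ and $S$.

Choose tables $g=(g_v)_{v\in S}$. Each $\gamma\in\{0,1\}^C$ determines a pair $(u_\gamma,\alpha_\gamma)$ through its restriction to $B$, and hence an assignment $\tau_\gamma$ to $G_i$. Let $E_g(\gamma)$ be the element of $u_\gamma$ whose prime is satisfied by $\tau_\gamma$. Here a node $u$ of level above $i$ has the single element $(\top,u)$, and elements are tagged with their nodes.

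For each map $E$ of the form $E_g$, the successor $c_E$ has the sets $A,C$ and sends $\gamma$ to the sub of $E(\gamma)$ together with $\alpha_\gamma$. It represents $\psi_c[S:=g]$ and has level above $i$. Let $R_E$ be the condition on $\omega$ that $E=E_g$ for some legal choice of $g$. Applying Proposition 2 to all variables of $S$ and grouping terms gives

$$
\Pi\cdot\psi_c\equiv
\begin{cases}
\bigvee_E\,(R_E\wedge\Pi\cdot\psi_{c_E})&\text{if }Q_i=\exists,\\[2pt]
\bigwedge_E\,(\neg R_E\vee\Pi\cdot\psi_{c_E})&\text{if }Q_i=\forall.
\end{cases}\tag{3}
$$

A configuration is *reachable* if it arises from the initial one through these steps, with arbitrary tables. Appendix A bounds the number of reachable ready configurations and shows how to construct $R_E$ without enumerating the choices $g$.

### 4.3 Decision-DNNF Circuits

A Decision-DNNF has no vtree, so we measure the disagreement on the circuit itself. Let $V(u)$ be the set of bound variables that occur under node $u$. The circuit has *lag* at most $d$ if the following holds at every decision node $u$ on a bound variable $v$: each variable of $V(u)$ that precedes $v$ and has the opposite type is among the first $d$ variables of $V(u)$ in the order $\prec$.

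**Proposition 4.** *If a Decision-DNNF $\Delta$ has lag at most $d$, then $\Pi\cdot\Delta$ has a $\Pi$-monotone NNF circuit of size $O(2^ds)$. For fixed $d$, it can be computed in linear time.*

Prefixes with only one type have lag $0$, so this extends the Decision-DNNF results of Darwiche and Marquis (2021).

## 5. The Limits of Tractable Interleaving

To *delete* a variable from a layout, remove it from the order, remove its leaf and contract the parent of that leaf. A class of layouts is *hereditary* if it is closed under renaming and deleting variables.

**Definition 3.** The *degree* of a class is the largest $m\ge1$ such that, for every $k$, some layout in the class has an $(m,k)$-fan. It is $0$ if no such $m$ exists, and $\infty$ if every $m$ qualifies.

**Theorem 2.** *Consider the inputs $(\Delta,\Pi)$ where $\Delta$ is an SDD and the layout belongs to a fixed hereditary class of degree $\mu$. Let $\varepsilon>0$.*

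*(a) If $\mu<\infty$, a $\Pi$-monotone NNF circuit for $\Pi\cdot\Delta$ can be computed in time $O(s^{2^\mu})$.*

*(b) If $1\le\mu<\infty$, there are arbitrarily large inputs on which every such circuit has size at least $s^{2^\mu-\varepsilon}$.*

*(c) If $1\le\mu<\infty$ and SETH holds, no algorithm decides $\omega\models\Pi\cdot\Delta$ in time $O(s^{2^\mu-\varepsilon})$, even when $\Pi$ consists of variable quantifiers.*

*(d) If $\mu=\infty$, there are arbitrarily large inputs on which every $\Pi$-monotone circuit for $\Pi\cdot\Delta$ has size $2^{s^{\Omega(1)}}$. Moreover, no polynomial bounds the size of unrestricted circuits for $\Pi\cdot\Delta$ unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

Thus the optimal exponent for computing $\Pi$-monotone outputs is always one of $1,2,4,8,\dots,\infty$. To illustrate, take OBDDs and prefixes with three blocks $\exists\mathbf X\,\forall\mathbf Y\,\exists\mathbf A$. The blocks may be arbitrarily large unless stated otherwise.

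| Order in the OBDD | Restriction | Degree | Exponent |
|---|---|---|---|
| $\mathbf X,\mathbf Y,\mathbf A$ | none | $0$ | $1$ |
| $\mathbf X,\mathbf A,\mathbf Y$ | at most $m$ variables in $\mathbf Y$ | $0$ | $1$ |
| $\mathbf A,\mathbf X,\mathbf Y$ | at most $m$ variables in $\mathbf Y$ | $m$ | $2^m$ |
| $\mathbf A,\mathbf X,\mathbf Y$ | none | $\infty$ | $\infty$ |

The two middle rows differ only in the relative order of existential variables. The cost therefore cannot be read from the misordered pairs of opposite types alone.

## 6. Concluding Remarks

We extended linear-time literal quantification to mixed prefixes and classified its cost on SDDs for every hereditary class of layouts. As in the procedures of Darwiche and Marquis, the output is an NNF circuit and need not be an SDD. The unconditional lower bounds concern $\Pi$-monotone outputs, and the SDDs used to prove them need not be compressed. We leave open whether compressed SDDs have the same exponents for all classes.

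## Appendix A. Lemmas

The first three lemmas use the notation of Section 4.2. The first shows that the keys control the number of nodes.

**Lemma 1.** *In a large step from a reachable configuration, for every choice $g$, the pairs $(u_\gamma,\tau_\gamma)$ take at most $r$ values. Consequently, every reachable configuration has at most $r$ distinct nodes.*

*Proof.* Along a sequence of steps, the set of live variables only shrinks. Give each variable that is not live an equation. If it was replaced by a table, the equation is $v=g_v(D(v))$, with $D(v)$ as it was at that time. Otherwise the equation is $v=0$.

The arguments of an equation are smaller than its variable and have the opposite type. An argument that is still live belongs to $B$, because arguments are placed in $B$ and leave it only when replaced. Hence each assignment $\beta$ to $B$ determines the values of all variables that are not live.

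In a configuration of level $i$, the assignment $\alpha_\beta$ gives these values on $A$, and $u_\beta$ is the first node of level at least $i$ on the path selected by these values and $\beta$. This holds initially. A small step preserves it by substitution, and a large step preserves it by following the selected element.

Now consider a large step at level $i$, and add the equations given by $g$. Each $\gamma$ determines the values of the keys and of all variables of level at most $i$. The latter determine $(u_\gamma,\tau_\gamma)$.

All variables in $[1,p_i]$ have equations, so by induction along $\prec$ their values do not depend on $\gamma$. Neither do the values of free variables of level at most $i$. Every variable of $S_i$ has an equation, since a live one is outside $B$ and therefore in $S$. The arguments of that equation lie in $[1,p_i]\cup K_i$. By (2), the values of the keys thus determine $(u_\gamma,\tau_\gamma)$, and there are at most $2^m$ assignments to the keys.

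It follows that the successor has at most $r$ distinct nodes. Small steps introduce no new nodes. ∎

The second lemma shows that a ready configuration is determined by its nodes and a bounded amount of further information.

**Lemma 2.** *A reachable ready configuration of level $i$ satisfies $A\cup B\subseteq W_i$. Every run of consecutive small steps through reachable configurations has length $O(1)$, and $|A|+|B|=O(1)$ throughout.*

*Proof.* We claim that in every reachable configuration of level $i$, each variable of $A\cup B$ of level at least $i$ lies in $O_i\cup F_i$. This is true initially.

The claim survives a rise of the level from $j$ to $i$. Indeed, take $v\in O_j\cup F_j$ of level at least $i$. If $v\le p_i$, then $v\in O_i$. Otherwise $v>p_i\ge p_j$, so $v\in F_j$ and therefore $v\in F_i$.

A small step adds to $B$ only variables of $F_i$. The variable it adds to $A$ is at most $p_i$ or comes from $B$. A large step adds to $B$ only keys. Each key lies in $F_i$ or has level at most $i$, which is below the new level. This proves the claim.

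In a ready configuration, a variable of $B$ of level below $i$ lies outside $[1,p_i]\cup S_i$, so it is a key by (2). Hence $A\cup B\subseteq W_i$.

A maximal run of small steps therefore starts with $A\cup B$ inside one window. By Lemma 1, the level takes at most $r$ values during the run. Each step removes from the live set a variable that belongs to the starting set $B$, or to $O_i\cup F_i$ for one of these levels. There are at most $(r+1)(2k+3m)$ such variables, and each step adds at most $m+1$ variables to $A\cup B$. ∎

Call a map $E$ a *candidate* for a ready configuration if $E(\gamma)$ is an element of $u_\gamma$ for every $\gamma$, and $E$ takes at most $r$ values. By Lemma 1, every $E_g$ arising from a reachable configuration is a candidate.

**Lemma 3.** *In total time $O(s^r)$, one can build an NNF circuit over the conditions $\mathrm{leg}(g_v)$, without negating them, that has a gate for $R_E$ for every candidate $E$ of every reachable ready configuration. When all these conditions are replaced by $\top$, this gate tells whether $E=E_g$ for some $g$.*

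*Proof.* Fix a *context*, meaning a level $i$, sets $A,C\subseteq W_i$ and a map $\gamma\mapsto\alpha_\gamma$. There are $O(1)$ contexts per level. A context determines $S$ and the sets $D(v)\subseteq C$.

An *option* for $v\in G_i$ is a possible vector $(\tau_\gamma(v))_\gamma$ together with a condition. A variable of $S$ has one option per table $g_v$, with condition $\mathrm{leg}(g_v)$. Every other variable of $G_i$ has a single option, with condition $\top$. At every world, each variable has an option whose condition holds.

Let $t=(t_\gamma)_\gamma$ be a family of SDD nodes over $G_i$ with at most $r$ distinct entries. We define a gate $P(t)$. It is $\bot$ if some entry is $\bot$, and $\top$ if all entries are $\top$. Otherwise let $w$ be the lowest common ancestor of the vtree nodes of the nonconstant entries.

- If $w$ is the leaf of $v$, then $P(t)$ is the disjunction of the conditions of those options for $v$ that satisfy $t_\gamma$ in coordinate $\gamma$, for every $\gamma$.
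- If $w$ is internal, an entry attached to $w$ *offers* its elements. An entry $u$ attached within the left subtree offers $(u,\top)$, and any other entry $u$ offers $(\top,u)$. Consider all selections of an offered pair $(t'_\gamma,t''_\gamma)$ for each $\gamma$ in which the triples $(t_\gamma,t'_\gamma,t''_\gamma)$ take at most $r$ values. Then $P(t)$ is the disjunction of $P(t')\wedge P(t'')$ over these selections.

Two facts follow by induction on the vtree. First, if $P(t)$ holds, then some choice of options with true conditions gives $\tau_\gamma\models t_\gamma$ for all $\gamma$. This is because $t'$ and $t''$ mention disjoint sets of variables.

Second, if such a choice exists and its pairs $(t_\gamma,\tau_\gamma)$ take at most $r$ values, then $P(t)$ holds. To see this, select for each $\gamma$ the offered pair that $\tau_\gamma$ satisfies. It is a function of $(t_\gamma,\tau_\gamma)$. So the selection is allowed, and the hypothesis passes to $t'$ and $t''$.

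Take $t_\gamma$ to be the prime of $E(\gamma)$. The two facts and Lemma 1 give $P(t)\equiv R_E$. The same argument applies when all conditions are replaced by $\top$.

Let $s_i$ be the number of nodes and elements over $G_i$, counting the two constants. A family together with a selection is specified by at most $r$ of these objects and $O(1)$ further bits. The selections for a family can be listed in constant time each, by partitioning the indices $\gamma$ into at most $r$ classes and choosing one offered pair per class. Lowest common ancestors take constant time after linear preprocessing (Harel & Tarjan, 1984). The total cost is $\sum_iO(s_i^r)=O(s^r)$, since $\sum_is_i=O(s)$. ∎

We turn to the lower bounds. A *system* with parameters $(m,n,b,w)$ has variables $z_1,\dots,z_n$. For each $c\in\{0,1\}^m$, it has a set $Z_c$ of at most $b$ variables and a Boolean function $f_c(z)$. This function is computed by a deterministic program with states $1,\dots,w$ that starts in state $1$, reads $z_1,\dots,z_n$ in order, and accepts according to its last state. Its $t$-th transition may depend on $t$, the current state, the value of $z_t$, and the values of the variables of $Z_c$ already read. An assignment *solves* the system if it satisfies every $f_c$.

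The next lemma embeds any system in any sufficiently large fan.

**Lemma 4.** *Suppose a layout has an $(m,n)$-fan with $m\ge1$. Delete all variables except those of the fan and the rightmost leaf, and name the members of $X$ as $z_1,\dots,z_n$ from left to right. For every system with parameters $(m,n,b,w)$, the remaining vtree has an SDD $\Delta$ of size $O(4^m2^b(n+m)w^5)$ with the following property. For every prefix with this layout, at every world where both values are legal for all $y_j$ and $a_j$, the player who owns $X$ wins the game on $\Delta$ iff some legal assignment to $X$ solves the system.*

*If the transitions are computable in polynomial time, $\Delta$ can be built in time $2^b\,\mathrm{poly}(2^m,n,w)$.*

*Proof.* Keeping the rightmost leaf preserves all comparisons between levels, so the fan survives. We may assume that $X$ is existential, since otherwise we negate the SDD and exchange the players.

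We first arrange that for each $j$, either $a_j=y_j$ or $a_j$ is existential. Suppose $a_j\ne y_j$ is universal. If $a_j$ is none of the $y$'s, replace $y_j$ by $a_j$. If $a_j=y_l$, replace the pairs $(y_j,a_j),(y_l,a_l)$ by $(a_j,a_j),(y_j,a_l)$. Either change preserves the fan and increases the number of pairs with equal members, so the process ends.

Let $\Delta$ represent

$$\bigwedge_{j=1}^m(y_j\Leftrightarrow a_j)\ \wedge\ f_{(a_1,\dots,a_m)}(z).\tag{4}$$

After $z$ has been played, player $\forall$ can give the $y$'s any values $c$. To satisfy the equivalences, player $\exists$ must copy them to the existential $a_j$. She can do so because $y_j\prec a_j$. Hence she wins iff she can legally choose a $z$ that satisfies every $f_c$.

It remains to construct the SDD. Consider a world in which the $a$'s have values $c$. Its *record at level $i$* is its restriction to those variables of level at most $i$ that are among the $y$'s, the $a$'s or $Z_c$. If some $z_t$ has level at most $i$, then so do all the $a$'s, and the record contains $c$. The records at level $i$ are therefore exclusive and exhaustive terms that refine those at level $i-1$. There are at most $4^m2^b$ of them.

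Create a node $(i,\rho,q)$ for each level $i$, record $\rho$ at level $i-1$ and state $q$. The root is $(1,\emptyset,1)$. For $i<h$, the node has an element for each record $\rho'$ at level $i$ extending $\rho$ and each state $q'$. The prime says that $G_i$ agrees with $\rho'$ and that the program moves from $q$ to $q'$ on the $z$'s in $G_i$. The sub is $(i+1,\rho',q')$. At the last level, $\rho$, $q$ and the one remaining variable determine (4), so the node is a literal or a constant.

Once $\rho'$ is fixed, so are the program and the stored values needed on $G_i$. Each prime is thus recognized by a deterministic program with $w+1$ states and no stored values, reading $G_i$ from left to right. The extra state rejects disagreement with $\rho'$.

Such a program has an SDD of size $O(|G_i|w^3)$. For each vtree node and states $e,e''$, create a node saying that the variables below it take the program from $e$ to $e''$. At an internal vtree node, it has one element for each intermediate state $e'$. The prime says that the left subtree leads from $e$ to $e'$, and the sub says that the right subtree leads from $e'$ to $e''$. These primes are exclusive and exhaustive by determinism.

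Throughout, inconsistent primes are found by reachability and dropped. At level $i$ the nodes $(i,\rho,q)$ have at most $4^m2^bw^2$ elements in total. Summing over the levels gives the stated bounds. ∎

The last lemma is needed because a reduction must produce layouts in the class.

**Lemma 5.** *Fix $m\ge1$ and a hereditary class with $(m,k)$-fans for all $k$. Some algorithm, given $k$, outputs a layout of the class and an $(m,k)$-fan in it in time polynomial in $k$.*

*Proof.* Take a fan of order $m$ with $X$ large. Call the $y$'s, the $a$'s and the rightmost leaf *special*. Remove the rightmost leaf from $X$ if necessary, and delete all variables that are neither special nor in $X$.

The remaining tree has a path from the root of length at least $\log_2|X|$. At most $2m+1$ of the subtrees hanging from this path contain special variables. Hence a long stretch of consecutive hanging subtrees contains none, and at least half of these hang on the same side. Keep one leaf from each of those subtrees.

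If the rightmost variable is bound, retain at least half of the chosen leaves, all on one side of it in the order $\prec$. By the Erdős–Szekeres theorem on monotone subsequences, retain at least the square root of their number so that $\prec$ is monotone along the path. Delete all other nonspecial variables. The number retained tends to infinity with $|X|$.

The retained members of $X$ form a comb, which is either inserted along the tree of special variables or attached to it as a subtree. The layout is determined by the length of the comb and the following description:

- the layout and roles of the special variables;
- the place, manner of attachment and side of the comb;
- the type of the comb's variables, the direction of $\prec$ on them, and their common place in $\prec$ among the special variables.

For fixed $m$ there are finitely many descriptions. One of them occurs with arbitrarily long combs, and by heredity with combs of every length. The algorithm has this description built in. ∎

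## Appendix B. Proofs

**Proof of Proposition 1.** We use induction on the length of $\Pi$. The empty prefix is immediate. Prepend a quantifier $Q'\ell'$ on a variable $v$. By (1), this lets player $Q'$ choose between the old games at $\omega$ and $\omega[\ell']$. These games differ at most in the legal values of $v$.

If $v$ was free, the choice is a new first move with the values in case 1 of Definition 1. If $v$ was in case 2 or 3, the two games coincide.

Suppose $v$ was in case 1, with innermost quantifier $Q\ell$. Player $Q$ has both values at $\omega[\bar\ell]$ and only $\ell$ at $\omega[\ell]$. Having more values can only help $Q$. So if $Q'\ell'$ is $Q\ell$ or $\bar Q\bar\ell$, choosing $\omega$ is optimal and nothing changes. If it is $Q\bar\ell$, choosing $\omega[\bar\ell]$ is optimal, which gives case 2. If it is $\bar Q\ell$, choosing $\omega[\ell]$ is optimal, which gives case 3. ∎

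**Proof of Proposition 2.** Fix $\omega$. If $v$ is free, the only legal table is its value in $\omega$, and both identities hold. By symmetry, it remains to treat existential $v$. View a strategy as giving each existential variable as a function of the preceding universal variables.

Suppose $g$ is legal and a strategy wins on $\psi[v:=g]$. Replacing its function for $v$ by $g$ gives a strategy that wins on $\psi$.

Conversely, take a strategy that wins on $\psi$. In all its functions, fix every universal variable absent from $\psi$ to a legal value. The strategy still wins, and its function for $v$ now depends only on $D$. Extend this function to illegal arguments by a legal value of $v$. The result is a legal table $g$, and the strategy wins on $\psi[v:=g]$. ∎

**Proof of Proposition 3.** If $p_i=N$, take $q_i=N$. Otherwise suppose that every choice of $q_i$ gives at least $m+1$ keys. The choice $N$ shows that there are at least $m+1$ variables of type $\bar Q_i$ above $p_i$. Let $y_1<\dots<y_{m+1}$ be the smallest ones.

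For the choice $y_j-1$, the first part of $K_i$ has $j-1$ members. So at least $m+2-j$ variables of level at most $i$ are greater than or equal to $y_j$. If $a_1<\dots<a_{m+1}$ are the largest bound variables of level at most $i$, it follows that $a_j\ge y_j$ for all $j$. Together with $k$ variables of type $Q_i$ from $O_i$, these pairs form an $(m+1,k)$-fan, a contradiction. ∎

**Proof of Theorem 1.** The types, the order $\prec$ and the cases of Definition 1 are found in one scan of $\Pi$. Two scans of the levels give all sets $O_i$ and, for each $i$, the $m+1$ largest bound variables of level at most $i$. Pointers to the next variable of each type then give $F_i$ and the at most $m+2$ choices of $q_i$ used in the proof of Proposition 3. All windows are therefore computed in linear time.

Build the gates recursively by Proposition 2 and (3), storing the gate of each ready configuration. The recursion ends because every step removes a live variable or raises the level. In a large step, list the candidates and use Lemma 3 to retain exactly those of the form $E_g$. Only reachable configurations are then visited, and the initial gate computes $\Pi\cdot\Delta$.

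By Lemmas 1 and 2, a reachable ready configuration is specified by at most $r$ nodes, which determine its level and window, and $O(1)$ further bits. Its gate can thus be stored in an array of size $O(s^r)$.

A ready configuration together with a candidate $E$ is likewise specified by at most $r$ elements and $O(1)$ bits. Indeed, $B\subseteq C$, so every node of the configuration owns an element in the range of $E$. There are consequently $O(s^r)$ such pairs, and they can be listed in the same way as the selections in Lemma 3. By Lemma 2, each successor unfolds through small steps into a tree of constant size whose leaves are ready. With Lemma 3, the total time is $O(s^r)$.

For $\neg R_E$ we use the De Morgan dual of the circuit of Lemma 3. A bound variable with innermost quantifier $Q\ell$ enters the output only through legality conditions, which are constants or $\bar\ell$. These conditions are negated exactly when $Q=\forall$. The output is therefore $\Pi$-monotone. ∎

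**Proof of Proposition 4.** Regard literals as decisions with constant branches. For each node $u$ and each assignment $\alpha$ to the first $j\le d$ variables of $V(u)$, we build a gate for $\Pi\cdot(u|\alpha)$. There are fewer than $2^{d+1}$ such assignments. The restriction of $\alpha$ to a child again assigns an initial segment of that child's bound variables.

If $j<\min(d,|V(u)|)$, apply Proposition 2 with $D=\emptyset$ to the next variable of $V(u)$. Otherwise proceed according to the kind of node.

- A constant is left unchanged.
- For a conjunction, conjoin the gates of the children. Their variables are disjoint, so player $\exists$ wins on the conjunction iff she wins on every conjunct.
- For a decision on a variable assigned by $\alpha$, use the gate of the selected branch.
- For any other decision, apply Proposition 2 to the decision variable with $D=\emptyset$. This is allowed by the bound on the lag.

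The size is $O(2^ds)$, and monotonicity follows as in Theorem 1. The first $d$ variables of every $V(u)$ are computed bottom-up in linear time for fixed $d$. ∎

**Proof of Theorem 2.** For (a), there is a $k$ such that no layout of the class has a $(\mu+1,k)$-fan, so Theorem 1 applies.

For (b) and (d), we use two bounds of Alon and Boppana (1987) on monotone circuits that detect a $K$-clique in a graph with $\nu$ vertices. Their size is $\Omega((\nu/\log\nu)^K)$ for every fixed $K\ge3$, and $2^{\Omega(\sqrt K)}$ for $K=\nu^{1/4}$.

Take a finite $m$ with $1\le m\le\mu$, and put $r=2^m$. Let $K=r\kappa$ for an integer $\kappa\ge1$, and let $\nu$ be a power of two. We define a system whose variables begin with $K$ vertex names $v_1,\dots,v_K$, each of $\log_2\nu$ bits. Then, for each pair $i<j$, come two further vertex names followed by a copy of every edge variable. The sets $Z_c$ partition $v_1,\dots,v_K$ into $r$ groups of $\kappa$ names.

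For each pair $i<j$, the program $f_c$ checks that the two further names differ and that the copy of the edge between them has value $1$. It also checks that the first name equals $v_i$ if $Z_c$ contains $v_i$, and that the second equals $v_j$ if $Z_c$ contains $v_j$. The parameters are

$$n=O(K^2\nu^2),\qquad b=\kappa\log_2\nu,\qquad w=O(\nu^2).$$

Apply Lemma 4, whose layout belongs to the class by heredity. Let $\Pi$ quantify the negative literal of each bound variable once, with the order and types of the layout. The input has size

$$s=O(K^4\nu^{\kappa+12}).\tag{5}$$

For a bound variable, the value $0$ is always legal, and the value $1$ is legal iff $\omega$ gives it the value $1$. Given a graph, let $\omega$ set the edge copies according to that graph and all other variables to $1$. Then a legal solution of the system exists iff the graph has a $K$-clique.

Take any circuit for $\Pi\cdot\Delta$, and negate it by De Morgan's laws if the fan's set $X$ is universal. Set all variables other than the edge copies to $1$. The resulting function is nondecreasing in each copy. If the circuit is $\Pi$-monotone, a copy that occurs only negatively is therefore irrelevant and can be replaced by a constant. Identifying the copies of each edge now gives a circuit for $K$-clique that is no larger, and that is monotone if the original was $\Pi$-monotone.

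For (b), we may assume $\varepsilon<1$. Take $m=\mu$ and a fixed $\kappa\ge2$ with $r\kappa>(r-\varepsilon)(\kappa+12)$. By (5), the lower bound $\Omega((\nu/\log\nu)^{r\kappa})$ exceeds $s^{r-\varepsilon}$ for all large $\nu$.

For (d), let $m$ grow, and take $\kappa=1$ and $\nu=K^4$. Then $s=O(\nu^{14})$, and the lower bound $2^{\Omega(\sqrt K)}$ is $2^{s^{\Omega(1)}}$. The clique problem remains NP-hard when $K$ is a power of two and $\nu=K^4$, by padding first with vertices adjacent to all others and then with isolated vertices. Polynomial-size unrestricted circuits for $\Pi\cdot\Delta$ would thus give $\mathrm{NP}\subseteq\mathrm{P/poly}$.

For (c), assume again that $\varepsilon<1$, and let $r=2^\mu\ge2$. Take a $q$-CNF with $n_0$ variables and no repeated clauses. Form a system whose variables are those of the CNF, followed by one selector for each literal occurrence, grouped by clause. The sets $Z_c$ partition the variables of the CNF into groups of size at most $\lceil n_0/r\rceil$.

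The program $f_c$ checks that every clause has a selected literal, and that every selected literal over $Z_c$ is true. Three states suffice. The system is solvable iff the CNF is satisfiable.

Use Lemmas 5 and 4, with a variable quantifier on each bound variable. In time $2^{n_0/r}\mathrm{poly}(n_0)$, this produces an input of at most that size whose value at any world decides satisfiability. An algorithm running in time $O(s^{r-\varepsilon})$ would solve $q$-SAT in time $2^{(1-\varepsilon/r)n_0}\mathrm{poly}(n_0)$ for every $q$, contradicting SETH. ∎
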